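# Sampling versus Arbitrary Summaries for Ad Hoc Slices: One-Way Randomized Lifting with a Constant-Size Gadget and Exponent 1 + O(1/log d)

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasting systems such as FlashP answer tasks on ad hoc slices of a table from a sample of its rows. We bound how much better any other summary can be. In our model, rows have $d\ge 80$ binary dimensions, constraints may depend on the row key, answers lie in $[0,1]$, and only the dimensions have to be stored. For every $b$-bit summary and every $\epsilon>0$, there is one random sample of expected size
$$O\Big(\tfrac bd\big(1+\tfrac b{d\epsilon}\big)^{\gamma}\Big),\qquad \gamma=\frac{8}{\ln(d/4)},$$
whose mean squared error on every task and slice exceeds the summary's worst-case error on that slice by at most $\epsilon$. The bound does not depend on the number of rows, the number of tasks, or the forecasting model. The construction need not be efficient.

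As a consequence, non-adaptive randomized query complexity lifts to one-way randomized communication for all partial Boolean functions, with an Index gadget of constant size. The loss is polynomial, and its exponent tends to 1 as that constant grows.

## 1 Introduction

**Motivating scenario and challenges.** An analyst selects a group of customers with a constraint, aggregates a measure over that group for each day, and fits a model to forecast the resulting series. Neither the constraint nor the model is known when the data is stored. FlashP, due to Yan et al. [1], serves such tasks from a weighted sample. Its authors ask how sampling affects forecasts, which sample to draw, and how much space several measures require.

Behind these questions is a prior one: should the system store a sample at all? The space taken by $k$ rows could hold a sketch, a histogram, or a learned model. Optimality theorems for weighted sampling [2, 3] compare samples with other samples. Lower bounds against all data structures [5, 6] treat one task at a time. That approach is hard to carry out when the task includes training a neural network.

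A comparison that covers every task is a *lifting theorem* from non-adaptive queries to one-way communication. Known theorems of this kind need rows whose width grows with the number $n$ of rows [7, 8]. The property behind their proofs fails below width about $\log n$ [9]. Lifting with constant width is listed as a major open problem in [8].

**The result and proof phases.** We show that a $b$-bit summary can be replaced by about $(b/d)^{1+O(1/\log d)}$ rows, at constant additive error and for every $n$. Since $b/d$ rows are themselves a $b$-bit summary, the exponent cannot be below 1.

The proof runs the summary on a random table and removes the rows one at a time. Each removal has two phases. The first reveals information until the remaining table satisfies a logarithmic Sobolev inequality. The second replaces a row by a small chance of sampling it. One potential function pays for both.

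**Contributions and organization.** Section 2 gives the model, with its restrictions, and the main theorem. Section 3 derives consequences for forecasting, for multiple measures, and for one-way communication. Section 4 constructs the sampler, and Section 5 discusses related work. The remaining proofs are in Appendix A.

## 2 Solution Overview

**Data model.** Row $i\in[n]$ has a key $i$, a time stamp, measures, and $d$ binary dimensions $x_i\in\{\pm1\}^d$. Keys, time stamps and measures are fixed, and every method may use them for free. The object to be summarized is $x\in\{\pm1\}^{n\times d}$. Lower bounds in this model also apply to methods that must store the measures.

**Tasks.** A *constraint* is a Boolean function of $(i,x_i)$. Its *slice* is the vector $z\in\{\pm1\}^n$ with $z_i=1$ exactly when row $i$ satisfies it. A *task* is a function $F$ from some set of slices to $[0,1]$. For example, $F$ may compute daily sums over the slice, train a model on them, and return a rescaled forecast.

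**Summaries and samples.** A *$b$-bit summary* consists of an encoder and a decoder with shared random coins. The encoder maps $x$ to $b$ bits. The decoder receives these bits, a constraint and a task $F$, and returns an estimate of $F(z)$. Neither has a time limit. Let $\rho_F(z)$ be the largest mean squared error over all pairs of a table and a constraint whose slice is $z$.

A *sample* is a random set $S\subseteq[n]$, drawn independently of $x$, the constraint and the task. Its estimators see $S$ and $z_S$.

**Theorem 1 (Samples simulate summaries).** *Let $d\ge80$, $\epsilon>0$ and $\gamma=8/\ln(d/4)$. For every $b$-bit summary there is a sample $S$ with*
$$\mathbf E|S|\le C\,\frac bd\Big(1+\frac b{d\epsilon}\Big)^{\gamma}, \tag{1}$$
*where $C$ is an absolute constant, such that every task $F$ has an estimator $\hat F$ satisfying*
$$\mathbf E\big(\hat F(S,z_S)-F(z)\big)^2\le\rho_F(z)+\epsilon$$
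*for all $z$ in the domain of $F$. This holds even if the summary supports only the constraints "row $i$ qualifies iff $x_{i,\pi_i}=w_i$", for $\pi\in[d]^n$ and $w\in\{\pm1\}^n$.*

When $b/\epsilon$ is at most a fixed power of $d$, the bound (1) is $O(b/d)$. The constraints in the theorem are long, because they test a different dimension for each key. Some richness is necessary: with few constraints and tasks, one could store all the answers.

### 2.1 Overview of Our Approach

Draw $x$ and $\pi$ at random and set $w_i=z_ix_{i,\pi_i}$. The resulting constraint has slice $z$. The bit $w_i$ is useful only to the extent that $x_{i,\pi_i}$ is biased given the summary and the other rows.

Call this bias $m$. We replace $w_i$ by an unbiased estimate of $z_im$ that is usually zero, so that row $i$ is usually not needed. Two difficulties arise.

- *Sampling decisions leak information.* They depend on the other rows, so they create new biases there. We add a floor to the sampling probability. This makes the decision less informative than the row being removed.
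- *The bias may be large on a rare event.* If the decoder recognizes that event, a small sampling probability loses accuracy. We arrange that rare events can almost never be recognized from one cell per row.

## 3 Forecasting and Other Consequences

**Impact on forecasting models.** Suppose the future value lies in $[0,1]$, its distribution is determined by the slice, and it is independent of the coins. Apply Theorem 1 with $F(z)$ equal to its mean. The squared error of any forecast is its squared error for $F$ plus the variance of the future value. So the sample matches, within $\epsilon$, the worst-case forecast error of any pipeline built on the summary. This includes pipelines using ARIMA or LSTM, although the matching estimator need not use the same model.

**Compact sample for multiple measures.** For sums, the sample and its estimators can be put in a standard form.

**Corollary 2.** *Let $d\ge80$. Consider any finite collection of nonnegative measures $v^{(j)}$, each with total 1. Suppose a $b$-bit summary estimates every slice sum of $v^{(j)}$ with mean squared error at most $V_j>0$. Then one sample, with rows drawn independently, has mean squared error at most $144V_j$ for every $j$ and every slice. Its expected size is at most 100 times the bound (1) with $\epsilon=\min_jV_j$. The estimator for measure $j$ is the Horvitz–Thompson estimator with a fixed set of rows ignored.*

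The generalized smoothed weighted (GSW) sampler of [1] can realize any independent inclusion probabilities strictly between 0 and 1. Up to the stated factors, a single such sample therefore competes with every data structure, for each given matrix of measures.

**Lifting.** Let $f$ be a partial Boolean function on $n$ bits. In $f\circ\mathrm{IND}_N$, Alice holds $n$ strings of $N$ bits and Bob holds one pointer into each. Bob must evaluate $f$ on the selected bits after one message from Alice. Write $R^{\to}$ for the public-coin cost at error $1/3$.

**Corollary 3 (Constant-size gadget).** *Let $N\ge160$, and let $\gamma$ correspond to $d=\lfloor N/2\rfloor$. If $f$ has non-adaptive bounded-error randomized query complexity $k$, then*
$$\Omega\big(N\,k^{1/(1+\gamma)}\big)\le R^{\to}(f\circ\mathrm{IND}_N)\le Nk .$$

Thus $N=160$ gives $\Omega(k^{0.27})$. For each $\delta>0$, a constant $N$ gives $\Omega(k^{1-\delta})$.

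## 4 From a Summary to a Weighted Sampler

Put $\ell=\lfloor d/2\rfloor\ge40$. Entropies are measured in nats.

A *state* $(S,A,g)$ consists of a set $S$ of sampled rows, a disjoint set $A$ of active rows, and a distribution $g$ on $\{\pm1\}^{A\times[\ell]}$. A *label* is a finite random variable generated from $x\sim g$ and fresh coins. *Revealing* it replaces $g$ by the corresponding conditional distribution.

To measure accuracy, fix a task $F$ and a prior $Q$ on its domain. Draw $z\sim Q$, $x\sim g$ and a uniform $\pi\in[\ell]^A$ independently, and set $w_i=z_ix_{i,\pi_i}$. The *risk* $L$ of the state is the least mean squared error for predicting $F(z)$ from $(z_S,\pi,w)$.

Revealing a label cannot increase the expected risk. The sampler will use neither $F$ nor $Q$.

### 4.1 Regular Distributions

For a cell $e=(i,c)$, let $\mu_e=\mathbf E_g[x_e\mid x_{-e}]$, where $x_{-e}$ denotes all other cells. Define
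$$J_i=\sum_{c}\mathbf E\,\mu_{(i,c)}^2,\qquad J=\sum_{i\in A}J_i,\qquad \Psi(g)=J-D(g),$$
where $D(g)$ is the relative entropy of $g$ from the uniform distribution.

**Definition 4.** *The distribution $g$ is regular if revealing a label never decreases the expectation of $\Psi$.*

Write $\mathrm{Ent}(f)=\mathbf E f\ln f-\mathbf Ef\ln\mathbf Ef$ and $\mathcal E(f)=\sum_e\mathbf E\,\mathbf{Var}(f\mid x_{-e})$, with expectations under $g$.

**Lemma 5.** *Every $g$ has a label whose conditional distributions are all regular and have expected potential at most $\Psi(g)$. If $g$ is regular, then*
$$\mathrm{Ent}(f^2)\le4\,\mathcal E(f)\qquad\text{for all }f\ge0 .$$

The next lemma says that one cell per row rarely suffices to recognize a rare event. Let $x_\pi=(x_{i,\pi_i})_{i\in A}$ and
$$\beta=2+\tfrac14\ln\tfrac{\ell+1}2 .$$

**Lemma 6.** *If $g$ is regular and $h\ge0$, then*
$$\mathbf E_\pi\,\big\|\mathbf E_g[h\mid x_\pi]\big\|_\beta^\beta\le\|h\|_2^\beta ,$$
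*with norms taken under $g$.*

### 4.2 Removing One Row

Fix $K\ge2$ and an active row $i$. Let $u$ denote the other active rows. For each column $c\in[\ell]$, define
$$m_c(u)=\mathbf E[x_{i,c}\mid u],\qquad \omega(u)=\tfrac1\ell\big\|\mathbf E[x_ix_i^{\top}\mid u]-I\big\|_{\rm Frob},$$
$$h_c=|m_c|+\omega/4,\qquad \tau_c=K\|h_c\|_2,\qquad \sigma^2=\tfrac1\ell\sum_c\|h_c\|_2^2 .$$
The quantity $\omega\in[0,1]$ measures correlation within row $i$.

Call column $c$ *heavy* if $\tau_c>1/128$. If more than half of the columns are heavy, declare all of them heavy. The other columns are *light*.

Draw a uniform column $c$ and reveal it.

- If $c$ is heavy, add $i$ to $S$ and reveal $x_i$.
- If $c$ is light, draw and reveal $W\in\{-1,0,1\}$ with
$$\mathbf{Pr}[W=\pm1\mid u]=\tau_c\Big(\frac{\tau_c}4+\frac\omega8+\max(\pm m_c,0)\Big). \tag{2}$$
Add $i$ to $S$ exactly when $W\ne0$.

In either case, remove $i$ from $A$. The new distribution $g'$ is the conditional law of $u$.

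For a light column,
$$\mathbf E[W\mid u]=\tau_cm_c,\qquad \mathbf E[W^2\mid u]=\tau_c^2/2+\tau_ch_c<1/2. \tag{3}$$

**Lemma 7.** *If $g$ is regular, the removal satisfies:*

*(a) $\sigma^2\le25J_i/(16\ell)$.*

*(b) Row $i$ is sampled with probability at most $2^{16}K^2\sigma^2$.*

*(c) $\mathbf E\,\Psi(g')\le\Psi(g)-(1-\ln2)J_i$.*

*(d) For every $F$ and $Q$, the expected risk increases by at most $(2/K)^{\beta-2}\sigma^2$.*

### 4.3 Size and Accuracy Guarantee

To start, run the encoder on a uniform table. Independently permute the cells of each row at random, and keep the first $\ell$. Let $g$ be the law of the kept cells given the coins, the permutations and the encoded string. Set $S=\emptyset$ and $A=[n]$.

**Lemma 8.** *The initial state satisfies $\mathbf E\Psi\le2b\ln2$. For every $F$ and $Q$, it satisfies $\mathbf EL\le\mathbf E_{z\sim Q}\,\rho_F(z)$.*

**Proof of Theorem 1.** For $i=1,\dots,n$, make $g$ regular by Lemma 5 and then remove row $i$. Let $\sigma_i^2$ be the value of $\sigma^2$ at that step.

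The final potential is zero. Lemma 7(a,c) and Lemma 8 give
$$\sum_i\mathbf E\sigma_i^2\le\frac{25}{16\ell}\cdot\frac{2b\ln2}{1-\ln2}\le\frac{15b}d .$$
Choose
$$K=2\max\{1,\,15b/(d\epsilon)\}^{1/(\beta-2)}.$$
Since $2/(\beta-2)\le\gamma<3$, Lemma 7(b) gives (1). By Lemma 7(d), the total increase in expected risk is at most $\epsilon$.

No active rows remain at the end. So for every $F$ and $Q$, some estimator using only $(S,z_S)$ has average error at most $\mathbf E_Q\rho_F+\epsilon$. The law of $S$ does not depend on $F$ or $Q$.

Estimators with values in $[0,1]$ form a compact convex set. Their average error minus $\mathbf E_Q\rho_F$ is convex in the estimator and linear in $Q$. The minimax theorem gives one estimator with error at most $\rho_F(z)+\epsilon$ for every $z$. ∎

## 5 Related Work

**Samples and other summaries.** Priority sampling is essentially optimal among samples for one measure [2, 3]. Cohen [4] studies samples shared by several measures. Liberty, Mitzenmacher, Thaler and Ullman [5], and Price [6], show that uniform sampling is essentially optimal among all summaries for itemset frequencies. Their results use short conjunctions, which ours do not cover. Ours apply to every bounded task.

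**Lifting theorems.** Göös, Pitassi and Watson [7] prove randomized lifting with an Index gadget of size polynomial in $n$. Chattopadhyay et al. [8] use gadgets on $O(\log n)$ bits. They preserve rounds and so also treat one-way protocols. Beame and Koroth [9] show that the disperser property used in this line of work fails for sub-logarithmic gadgets.

The closest result for constant size is due to Mande, Sanyal and Sherif [10], who use an inner-product gadget. They prove one-way lifting for deterministic protocols and partial functions, and for randomized or quantum protocols and total functions. Approximate answers require both randomization and partial functions, which is the case of Corollary 3.

**Techniques.** Inverse-probability estimation is due to Horvitz and Thompson [11]. Replacing noisy observations by occasional exact ones follows the comparisons with erasure channels of Polyanskiy and Wu [12] and Samorodnitsky [13]. Here the noise is correlated through an arbitrary summary.

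Convex envelopes are an established tool for entropy inequalities [14]. Our use of one plays the role of the density-restoring partition in [7]. Lemma 6 adapts Gross's differentiation argument [15]. It adds a swap of cells, needed because no row is ever completely hidden.

## 6 Conclusions

For key-dependent constraints and worst-case error, no summary saves more than the factor in (1) over a sample. Sampling lower bounds therefore transfer to all data structures, whatever the forecasting model. We do not know whether the factor $(1+b/(d\epsilon))^\gamma$ can be removed for fixed $d$. We also leave open efficient constructions, short constraints and two-way protocols.

## A Missing Details

We use two elementary facts.

First, a bit in $\{\pm1\}$ with mean $\mu$ has relative entropy $\sum_{r\ge1}\mu^{2r}/(2r(2r-1))$ from uniform. This lies between $\mu^2/2$ and $\mu^2\ln2$.

Second, let a bit $X$ equal $\pm1$ with probabilities $p_\pm>0$. Let an observation $Y$ have conditional laws $P_\pm$, and put $\bar P=p_+P_++p_-P_-$. Then
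$$\mathbf E\big(\mathbf E[X\mid Y]\big)^2=(p_+-p_-)^2+4p_+^2p_-^2\,\Gamma,\qquad \Gamma=\sum_y\frac{(P_+(y)-P_-(y))^2}{\bar P(y)}. \tag{4}$$
Indeed, $\mathbf E[X\mid Y=y]-\mathbf EX=2p_+p_-(P_+(y)-P_-(y))/\bar P(y)$. Terms with $\bar P(y)=0$ are omitted. If $p_+p_-=0$, no observation changes the left side of (4), so we ignore that case below.

### A.1 Proof of Lemma 5

The function $\Psi$ is continuous on the probability simplex, so the convex hull of its graph is compact. Hence some finite decomposition of $g$ as a mixture minimizes the average of $\Psi$. Each component of positive weight is regular, since otherwise it could be split further. The index of the component is the required label.

Now let $g$ be regular. For small $t>0$, reveal a binary label that equals 1 with probability $tf(x)^2$. The expected increase in $D$ is
$$\mathrm{Ent}(tf^2)+\mathrm{Ent}(1-tf^2)\ge t\,\mathrm{Ent}(f^2).$$

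Fix a cell $e$ and condition on $x_{-e}$. Let $f_\pm$ be the two values of $f$. By (4), the increase in the expectation of $\mu_e^2$ is
$$4t\,p_+^2p_-^2\frac{(f_+^2-f_-^2)^2}{p_+f_+^2+p_-f_-^2}+O(t^2)\le4t\,p_+p_-(f_+-f_-)^2+O(t^2).$$
The inequality uses Cauchy–Schwarz in the form $p_+p_-(f_++f_-)^2\le p_+f_+^2+p_-f_-^2$.

So the expected increase in $J$ is at most $4t\,\mathcal E(f)+O(t^2)$. By regularity, it is at least the expected increase in $D$. Divide by $t$ and let $t\to0$. ∎

### A.2 Proof of Lemma 6

Assume $\mathbf Eh>0$, and write $\phi_R=\mathbf E[h\mid x_R]$ for a set $R$ of cells.

For $s\in[0,1]$, let the random set $R$ contain the cells selected by $\pi$, and each other cell independently with probability $s$. Define $q=q(s)$ by
$$\frac1q=\frac1\beta\Big(1+\frac18\ln\Big(1+\frac{s(\ell-1)}2\Big)\Big).$$
Then $q$ decreases from $\beta$ to 2. Put
$$a(R)=\mathbf E_g\phi_R^q,\qquad \psi(R)=a(R)^{\beta/q},\qquad t(R)=\psi(R)/a(R).$$
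The two sides of the lemma are the values of $\mathbf E_R\psi(R)$ at $s=0$ and $s=1$. We show that this expectation is nondecreasing in $s$.

**Nested sets.** If $R_1\subseteq R_2$, conditional Jensen gives $\mathbf E[\phi_{R_1}^{q/2}\phi_{R_2}^{q/2}]\ge a(R_1)$. Therefore
$$\mathbf E\big(\phi_{R_2}^{q/2}-\phi_{R_1}^{q/2}\big)^2\le a(R_2)-a(R_1).$$
In particular $a$ is monotone, and so is $t$ because $\beta\ge q$. For any $R_0,R_1\subseteq R_2$, it follows that
$$t(R_0)\,\mathbf E\big(\phi_{R_2}^{q/2}-\phi_{R_1}^{q/2}\big)^2\le\psi(R_2)-\psi(R_1). \tag{5}$$

**The energy.** Fix $s\in(0,1)$. With $q$ held fixed, the derivative of $\mathbf E_R\psi(R)$ in $s$ is
$$\Lambda=\frac1{1-s}\,\mathbf E_R\sum_{e\notin R}\big(\psi(R+e)-\psi(R)\big).$$
We claim that
$$\mathbf E_R\big[t(R)\,\mathcal E(\phi_R^{q/2})\big]\le\Big(2s+\frac4{\ell-1}\Big)\Lambda. \tag{6}$$
Only cells $e\in R$ contribute to the energy. The contribution of $e$ is at most $\mathbf E(\phi_R^{q/2}-\phi_{R'}^{q/2})^2$ for any set $R'$ that omits $e$. There are two cases.

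*The set $R$ has at least two cells in the row of $e$.* Take $R'=R-e$. By (5), the contribution multiplied by $t(R)$ is at most $\psi(R)-\psi(R-e)$. Within a row, a given set of $r\ge1$ cells has probability $(r/\ell)s^{r-1}(1-s)^{\ell-r}$. Hence
$$\mathbf{Pr}[R]\le\frac{2s}{1-s}\,\mathbf{Pr}[R-e].$$
These terms total at most $2s\Lambda$.

*The cell $e$ is the only cell of $R$ in its row.* Choose $e'$ uniformly from the other $\ell-1$ cells of that row, and take $R'=R-e+e'$. Compare both sets with $R+e'=R'+e$. By (5), the contribution multiplied by $t(R)$ is at most
$$2\big(\psi(R+e')-\psi(R)\big)+2\big(\psi(R'+e)-\psi(R')\big).$$
The exchange $(R,e')\leftrightarrow(R',e)$ preserves probability. So these terms total at most $4\Lambda/(\ell-1)$. This proves (6).

**The derivative.** Direct differentiation gives
$$\frac{\partial\psi(R)}{\partial(1/q)}=-\beta\,t(R)\,\mathrm{Ent}(\phi_R^q),\qquad \frac{d(1/q)}{ds}=\frac1{4\beta\,(2s+4/(\ell-1))}.$$
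By Lemma 5, $\mathrm{Ent}(\phi_R^q)\le4\,\mathcal E(\phi_R^{q/2})$. By (6), the change in $q$ therefore contributes at least $-\Lambda$. The total derivative is nonnegative. ∎

### A.3 Proof of Lemma 7

**Part (a).** Jensen's inequality gives $\mathbf Em_c^2\le\mathbf E\mu_{(i,c)}^2$. For $c'\ne c$,
$$\mathbf E[x_{i,c}x_{i,c'}\mid u]=\mathbf E[\mu_{(i,c)}x_{i,c'}\mid u],$$
so $\mathbf E\omega^2\le J_i/\ell$. The triangle inequality in $L^2$ over $(c,u)$ gives $\sigma\le\frac54\sqrt{J_i/\ell}$.

**Part (b).** The mean of $\tau_c^2$ is $K^2\sigma^2$. By Markov's inequality, the fraction of heavy columns is at most $2\cdot128^2K^2\sigma^2$. The factor 2 covers the case where all columns are declared heavy. For a light column, (3) and $K\ge2$ give $\mathbf{Pr}[W\ne0]\le\tau_c^2$. Adding the two bounds proves (b).

**Part (c).** We first bound the change in $D$. Discarding row $i$ decreases $D$ by $\ell\ln2-H(x_i\mid u)$, where $H$ denotes Shannon entropy. By the chain rule, this is at most
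$$\sum_c\big(\ln2-H(x_{i,c}\mid x_{-(i,c)})\big)\le J_i\ln2 .$$
Revealing information can only increase the expectation of $D$. Thus $\mathbf ED(g')\ge D(g)-J_i\ln2$.

The term $J_i$ disappears from $J$. It remains to show that $\mathbf E\mu_e^2$ does not increase for any cell $e$ outside row $i$.

Condition on all cells of $u$ except $e$. Let $P_\pm$ be the laws of $x_i$ given $x_e=\pm1$, and let $\Gamma$ be their quantity in (4). Let $\Gamma_c$ be the corresponding quantity for the label revealed with column $c$. By (4), it suffices to prove
$$\frac1\ell\sum_c\Gamma_c\le\Gamma .$$
For heavy columns, $\Gamma_c=\Gamma$. So we may assume there are $\ell'\ge\ell/2$ light columns.

Write $\Delta$ for the difference between the cases $x_e=1$ and $x_e=-1$. Put $\bar\omega=p_+\omega_++p_-\omega_-$. For any function $f$ of row $i$, Cauchy–Schwarz gives
$$(\Delta\mathbf Ef)^2\le\Gamma\,\mathbf E_{\bar P}f^2 .$$
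Applying this to single cells and to products of two cells yields
$$(\Delta m_c)^2\le\Gamma,\qquad(\Delta\omega)^2\le\Gamma .$$
The matrix $\mathbf E_{\bar P}\,x_ix_i^\top$ has operator norm at most $1+\ell\bar\omega$. Applying the same inequality to $f=\sum_c(\Delta m_c)x_{i,c}$ therefore yields
$$\sum_c(\Delta m_c)^2\le(1+\ell\bar\omega)\,\Gamma. \tag{7}$$

Fix a light column. If $\tau_c=0$, then $\Gamma_c=0$. Otherwise, by (2), the outcomes $W=\pm1$ together contribute at most
$$\frac{\tau_c}{\tau_c/4+\bar\omega/8}\Big(\frac{\Gamma}{16}+2(\Delta m_c)^2\Big).$$
The leading fraction is at most $\nu=\min\{4,\,1/(16\bar\omega)\}$. By (3), the outcome $W=0$ contributes at most $2\tau_c^2(\Delta h_c)^2\le\Gamma/1000$.

Sum over the light columns and use (7):
$$\sum_{c\text{ light}}\Gamma_c\le\big(0.251\,\ell'+2\nu(1+\ell\bar\omega)\big)\Gamma\le\big(0.251\,\ell'+8+\ell/8\big)\Gamma\le\ell'\,\Gamma .$$
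The last step uses $\ell'\ge\ell/2\ge20$.

**Part (d).** Identify the drawn column with $\pi_i$, and condition on its value $c$. If $c$ is heavy, $w_i$ can be recomputed and nothing is lost. Suppose $c$ is light.

Let $O=(z_S,\pi,w_{A\setminus i})$, with $S$ taken before the step. An optimal predictor for the old state has the form $\alpha_0(O)+\alpha_1(O)w_i$ with $\alpha_0\in[0,1]$. Define
$$r=F(z)-\alpha_0,\qquad G=\mathbf E[r\,z_im_c\mid O],\qquad \bar h=\mathbf E[h_c\mid O].$$
Since $|r|\le1$, we have $|G|\le\bar h$.

Given $(z,\pi,u)$, the mean of $w_i$ is $z_im_c$. So the old error is
$$\mathbf Er^2-2\,\mathbf E[\alpha_1G]+\mathbf E\alpha_1^2\ge\mathbf Er^2-\mathbf EG^2 .$$
If $\tau_c=0$, then $G=0$ and the predictor $\alpha_0$ loses nothing. Otherwise put $v=\frac12+\bar h/\tau_c$, and predict
$$\alpha_0+\frac Gv\cdot\frac{z_iW}{\tau_c}.$$
This uses $z_i$ only when row $i$ is sampled. By (3), its error is $\mathbf Er^2-\mathbf E[G^2/v]$. The increase is therefore at most
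$$\mathbf E\big[\bar h^2\,\mathbf 1\{\bar h>\tau_c/2\}\big]\le(2/\tau_c)^{\beta-2}\,\mathbf E\bar h^\beta .$$

Let $\pi'$ agree with $\pi$ outside row $i$ and have a fresh uniform pointer in row $i$. Then $O$ is a function of $(z,\pi',x_{\pi'})$, and $z$ is independent of $(x,\pi')$. Jensen's inequality and Lemma 6 give $\mathbf E\bar h^\beta\le\|h_c\|_2^\beta$.

The increase is thus at most $(2/K)^{\beta-2}\|h_c\|_2^2$. Averaging over $c$ proves (d). ∎

### A.4 Proof of Lemma 8

The constraint defined by $\pi$ and $w$ has slice $z$, and the table and constraint are independent of the summary's coins. Running the decoder shows that $\mathbf EL\le\mathbf E_Q\rho_F$.

Let $M$ be the encoded string. All mutual informations below are also conditioned on the coins and the permutations. Since $D\ge0$, the first elementary fact gives
$$\mathbf E\Psi\le\mathbf EJ\le2\sum_{e\text{ kept}}I(x_e;M\mid\text{other kept cells}).$$

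In each row, pair the kept positions $e$ with distinct discarded positions $e'$. Swapping $e$ and $e'$ preserves the law of the permutations. Hence
$$I(x_e;M\mid\text{other kept cells})=I(x_{e'};M\mid\text{other kept cells})\le I(x_{e'};M\mid\text{all kept cells}).$$
The inequality holds because the cells are independent. By independence again, the right sides sum to at most
$$I(\text{discarded cells};M\mid\text{kept cells})\le b\ln2 .\qquad∎$$

### A.5 Proof of Corollary 2

Take $S$ from Theorem 1. Put $p_i=\mathbf{Pr}[i\in S]$ and $\kappa=1/100$. The new sample includes rows independently with probabilities $\min\{1,p_i/\kappa\}$.

Fix a measure $v=v^{(j)}$. Theorem 1 gives an estimator $Y$ on $S$ with error at most $V=2V_j$ on every slice. Let $A=\{i:p_i\le\kappa,\ v_i>0\}$. Rows outside $A$ cause no error in the new sample.

**Choosing the ignored rows.** If $\sum_Ap_i\le\kappa$, set $\eta_i=1$ on $A$. Otherwise set $\eta_i=\min\{1,\lambda v_i/p_i\}$, with $\eta_i=1$ when $p_i=0$, and choose $\lambda>0$ so that $\sum_Ap_i\eta_i^2=\kappa$. Ignore the rows with $\eta_i=1$, and define
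$$B=\sum_Av_i\eta_i,\qquad U=\kappa\sum_{i\in A:\ \eta_i<1}v_i^2/p_i .$$
The new estimator has absolute bias at most $B$ and variance at most $U$.

In the first case $U=0$. In the second, $B\ge\kappa/\lambda$ and $U\le\kappa^2/\lambda^2$. So in both cases $U\le B^2$ and $\sum_Av_i^2\le B^2+U\le2B^2$.

**Bounding $B$.** We use the Cramér–Rao argument. For $t\in[0,1]$, form a random slice inside $A$ with independent membership indicators $X_i$ of means $\theta_i=\frac14+\frac t2\eta_i$. Let $T(t)=\mathbf EY$. Then
$$T(1)-T(0)\ge B/2-2\sqrt V,\qquad \mathbf{Var}\,Y\le2V+B^2 .$$
Since $Y$ does not depend on unsampled rows, $T'(t)=\frac12\mathbf E[YZ]$, where
$$Z=\sum_{i\in S\cap A}\eta_i\,\frac{X_i-\theta_i}{\theta_i(1-\theta_i)}.$$
We have $\mathbf EZ=0$ and $\mathbf EZ^2\le16\kappa/3<1/16$. Therefore
$$B/2-2\sqrt V\le\big(\sqrt{2V}+B\big)/8,$$
which gives $B\le6\sqrt V$. The new error is at most $2B^2\le144V_j$. ∎

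### A.6 Proof of Corollary 3

For the upper bound, Alice sends the $k$ strings chosen by a non-adaptive query algorithm.

For the lower bound, assume $k\ge1$. Repeat an optimal protocol to obtain error $1/100$ with $b=O(R^\to(f\circ\mathrm{IND}_N))$ bits. Given a table $x$, let Alice's $i$th string be $(x_i,-x_i)$, padded if necessary. Given $(\pi,w)$, Bob points to $w_ix_{i,\pi_i}=z_i$. With outputs in $\{0,1\}$, this is a summary with $\rho_f\le1/100$ for the constraints named in Theorem 1.

Apply the theorem with $\epsilon=1/100$. Rounding its estimator gives error probability at most $0.08$. Aborting when $|S|>10\,\mathbf E|S|$ adds at most $0.1$. Hence
$$k\le10C\,\frac bd\Big(1+\frac{100b}d\Big)^\gamma .$$
Since $k\ge1$ and $\gamma<3$, this gives $b=\Omega(d\,k^{1/(1+\gamma)})$. ∎

## References

1. S. Yan, B. Ding, W. Guo, J. Zhou, Z. Wei, X. Jiang, S. Xu. FlashP: An analytical pipeline for real-time forecasting of time-series relational data. *PVLDB* 14(5), 2021.
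2. M. Szegedy. The DLT priority sampling is essentially optimal. *STOC*, 2006.
3. N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.
4. E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445.
5. E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. arXiv:1407.3740.
6. E. Price. Optimal lower bound for itemset frequency indicator sketches. arXiv:1410.2640.
7. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. arXiv:1703.07666.
8. A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056.
9. P. Beame, S. Koroth. On disperser/lifting properties of the Index and Inner-Product functions. arXiv:2211.17211.
10. N. Mande, S. Sanyal, S. Sherif. One-way communication complexity and non-adaptive decision trees. arXiv:2105.01963.
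11. D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
12. Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
13. A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inf. Theory*, 2016.
14. V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. Preprint, 2013.
15. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
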